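\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\DAU}{\ensuremath{\mathrm{DAU}^*}}
\newcommand{\Ag}{\mathit{Agents}}
\newcommand{\Choice}{\mathit{Choice}}
\newcommand{\Optimal}{\mathit{Optimal}}
\newcommand{\Val}{\mathit{Value}}
\newcommand{\cstit}[2]{[#1\ \mathit{cstit}\colon #2]}
\newcommand{\dstit}[2]{[#1\ \mathit{dstit}\colon #2]}
\newcommand{\Ought}[2]{\odot\cstit{#1}{#2}}
\newcommand{\OughtC}[3]{\odot(\cstit{#1}{#2}/#3)}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
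\newcommand{\Disc}{\mathit{DiscSum}}
\newcommand{\Avg}{\mathit{LimInfAvg}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\Lab}{\mathit{Lab}}
\newcommand{\Sat}{\mathit{Sat}}
\newcommand{\Best}{\mathit{Best}}
\newcommand{\Worst}{\mathit{Worst}}
\newcommand{\R}{\mathbb{R}}

\title{Obligations without a Horizon: Model Checking and Weight Synthesis\\
for Dominance Act Utilitarianism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of verifying and of synthesizing obligations in
Dominance Act Utilitarianism (DAU). Systems are finite weighted automata, and
the utility of an execution is the minimum, maximum, discounted sum or long-run
average of its weights. The model checker of Shea-Blymyer and Abbas handles one
obligation operator, for one decision maker, under a condition with a finite
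horizon. We handle the whole logic: several agents and groups, arbitrary
nesting, and conditions with no horizon. With rational data, a formula $A$ is
checked on an input of $n$ bits in time $2^{O(|A|)}n^{O(1)}$, or alternatively
in space polynomial in $|A|$ and $\log n$. The problem is PSPACE-complete. We
then let the weights be affine functions of real parameters, one of which may
be the discount factor. Deciding whether some parameter value gives the system
a required obligation is still PSPACE-complete, and so is deciding whether all
values do. If the discount factor is not a parameter and the design constraints
are linear, suitable rational weights can be output in polynomial work space,
although they may need exponentially many bits.
\end{abstract}

\section{Introduction}\label{sec:intro}

A designer who assigns utilities to the behaviors of a self-driving car also
decides what the car ought to do. Horty's Dominance Act Utilitarianism
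(DAU)~\cite{Horty} makes this precise: an agent ought to ensure whatever all of
its undominated actions guarantee. Shea-Blymyer and Abbas~\cite{SA21}
interpreted DAU on weighted automata and gave algorithms that decide whether an
automaton has a given obligation. Four natural questions lie beyond those
algorithms.
\begin{enumerate}
\item[A.] \emph{Ought the car to yield, given that it will not wait forever?}
The conditions in~\cite{SA21} must be settled within $\tau$ steps, and the
running time has a factor $\sigma^\tau$, where $\sigma$ is the out-degree of
the automaton. This condition has no such $\tau$.
\item[B.] \emph{Is yielding better whatever the other car chooses?}
DAU compares two actions separately against each choice of the other agents.
The algorithms of~\cite{SA21} treat a product of agents as one decision maker
and compare one interval of values per action.
\item[C.] \emph{Does the obligation persist until the merge is complete?}
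This puts an obligation inside a temporal operator. It is remarked
in~\cite{SA21} that further nesting can be accommodated, but the algorithms and
bounds there concern one outermost obligation.
\item[D.] \emph{Which weights would give the car this obligation?}
Weight synthesis is proposed as future work in~\cite[Section~8]{SA21}.
\end{enumerate}

We answer all four within the complexity class of ordinary LTL model checking.
The obstacle is the size of the numbers. A temporal condition can be compiled
into an exponentially large graph, but discounted values in that graph have
exponentially many bits, and dominance requires comparing them exactly. The
weights that solve a synthesis problem can be equally long, so they cannot be
guessed and stored in polynomial space. Our algorithm therefore stores paths
instead of numbers. It consults the weights only through signs of polynomials,
in polynomially many rounds. When the weights are unknown, the exponentially
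many signs of one round can be named with polynomially many bits. The tools are
parallel path optimization~\cite{PT,Megiddo} and the enumeration of sign
conditions~\cite{Renegar,CG,KP}.

All results concern finite automata whose utilities are given by minimum,
maximum, discounted sum or long-run average, the four functions listed
in~\cite{SA21}. Let $A$ be the formula and $n$ the bit length of the input. We
contribute:
\begin{enumerate}
\item a model checker for the whole logic on automata with rational data. It
can be run in time $2^{O(|A|)}n^{O(1)}$ or in space $O(|A|(|A|+\log n)^3)$, and
the problem is PSPACE-complete (Theorem~\ref{thm:mc});
\item for weights affine in $d$ parameters, one of which may be the discount
factor, an exact description of the parameter values that satisfy $A$, computed
in work space $(d+|A|+\log n)^{O(1)}$ (Theorem~\ref{thm:param});
\item PSPACE-completeness of the decision problems of weight synthesis and
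robust verification, and the construction of rational solutions in the linear
case (Theorem~\ref{thm:synth}); and
\item three lower bounds. With discounting, solutions can need exponentially
many bits, and the size $n^{O(\log n)}$ of our description for a fixed formula
and two parameters is optimal up to the constant in the exponent. Linear
synthesis is NP-complete for one fixed formula (Section~\ref{sec:lower}).
\end{enumerate}
These are complexity results. We report no implementation, and we claim no
speed-up on the unconditional obligations already treated in~\cite{SA21}.

\paragraph{Paper Organization.}
The logic is recalled in Section~\ref{sec:dau}. Model checking is the subject
of Section~\ref{sec:mc}, and unknown weights that of Section~\ref{sec:synth}.
Section~\ref{sec:case} works through a merging scenario.
Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and what
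remains open.

\section{Dominance Act Utilitarianism}\label{sec:dau}

We use the semantics of~\cite{Horty} as presented in~\cite[Section~2]{SA21}. We
allow groups in place of single agents and close the language under all its
operators. We call the result \DAU.

\paragraph{Syntax.}
Let $p$ range over atomic propositions and $G$ over subsets of a finite set
$\Ag$, and write $\bar G=\Ag\setminus G$. Formulas are given by
\[
A ::= p \mid \neg A \mid A\wedge A \mid \X A \mid A\U A \mid \cstit{G}{A}
\mid \opt_G(A).
\]
The formula $\opt_G(B)$ says that the action $G$ is now taking is optimal under
the condition $B$. It is a conditional form of the atom for optimal behavior
in~\cite[Section~4]{SA21}. Repeated subformulas are stored once, and $|A|$ is
the number of distinct subformulas of $A$.

\paragraph{Branching time and choice.}
A model is a rooted tree without leaves. Its nodes are \emph{moments}, labeled
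with atomic propositions, and its branches are \emph{histories}. Each history
$h$ has a utility $\Val(h)\in\R$. Let $H_m$ be the set of histories through
$m$. For each group $G$ there is a finite partition $\Choice_G^m$ of $H_m$ into
\emph{actions}, with $\Choice_\emptyset^m=\{H_m\}$. The action containing $h$
is $\Choice_G^m(h)$. Formulas are evaluated at pairs $m/h$ with $h\in H_m$, and
$|A|_m=\{h\in H_m : m/h\models A\}$. Atoms are read at $m$. Next ($\X$) and
Until ($\U$) are read along $h$ as in LTL, and they define $\Diamond$ and
$\Box$ as usual.

\paragraph{Optimal actions.}
For sets of histories, $Y\le Z$ means that $\Val(h)\le\Val(h')$ for all
$h\in Y$ and $h'\in Z$. For $X\subseteq H_m$ and $K,K'\in\Choice_G^m$, put
\begin{equation}\label{eq:dom}
K\preceq_X K'\quad\text{iff}\quad
K\cap S\cap X\le K'\cap S\cap X\ \text{ for all } S\in\Choice_{\bar G}^m .
\end{equation}
Write $K\prec_X K'$ if $K\preceq_X K'$ and not $K'\preceq_X K$. The set
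$\Optimal_G^m/X$ consists of the actions $K$ that meet $X$ and for which no
action $K'$ meeting $X$ has $K\prec_X K'$.

\paragraph{Agency and obligation.}
The remaining clauses are
\begin{align*}
m/h\models\cstit{G}{A} &\quad\text{iff}\quad \Choice_G^m(h)\subseteq|A|_m,\\
m/h\models\opt_G(B) &\quad\text{iff}\quad \Choice_G^m(h)\in\Optimal_G^m/|B|_m .
\end{align*}
The other operators of DAU are abbreviations:
\begin{align*}
\forall A&:=\cstit{\emptyset}{A}, &
\dstit{G}{A}&:=\cstit{G}{A}\wedge\neg\forall A,\\
\exists A&:=\neg\forall\neg A, &
\OughtC{G}{A}{B}&:=\forall(\opt_G(B)\to A),
\end{align*}
and $\Ought{G}{A}:=\OughtC{G}{A}{\top}$. Thus $\OughtC{G}{A}{B}$ holds exactly
when every action in $\Optimal_G^m/|B|_m$ is contained in $|A|_m$, as
in~\cite{SA21}. Each abbreviation adds $O(1)$ subformulas.

\section{Model Checking DAU}\label{sec:mc}

\subsection{Stit Automata}

\begin{definition}[Stit automaton]
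A \emph{stit automaton} $T$ has a finite set $Q$ of states labeled with atomic
propositions, an initial state $q_I$, a finite set $\mathit{Act}_\alpha$ for
each agent $\alpha$, transitions
$\Delta\subseteq Q\times\prod_\alpha\mathit{Act}_\alpha\times Q$, weights
$w:\Delta\to\R$, and an accumulation function $\lambda$. Every state has an
outgoing transition. An \emph{execution} is an infinite path
$\xi=e_0e_1\cdots$. According to the choice of $\lambda$, its value
$\lambda(\xi)$ is $\min_i w(e_i)$, or $\max_i w(e_i)$, or
\[
\Disc(\xi)=\sum_{i\ge0}\gamma^i w(e_i)\quad(0<\gamma<1),\qquad\text{or}\qquad
\Avg(\xi)=\liminf_{k\to\infty}\frac1k\sum_{i<k}w(e_i).
\]
\end{definition}

These are the automata of~\cite{SA21}, with each agent's part of a joint action
made explicit. One usually also asks that the endpoints of a transition
determine its joint action, and that the joint actions available at a state
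form a product set. Our upper bounds need neither assumption, and our lower
bounds respect both.

Write $e\sim_G f$ if the transitions $e$ and $f$ leave the same state and their
joint actions agree on $G$. A state $q$ generates a model $\mathcal M_q$. Its
moments are the finite paths from $q$, each labeled like its last state. Its
histories are the executions from $q$, and $\Val=\lambda$. Two histories lie in
the same action of $G$ at $m$ if the transitions they take right after $m$ are
$\sim_G$-equivalent. We therefore identify actions with $\sim_G$-classes. For an
execution $\xi$ from $q$, we write $\xi\models A$ if $A$ holds at
$\mathit{root}/\xi$ in $\mathcal M_q$. We write $T\models A$ if $\xi\models A$
for all executions from $q_I$.

The first lemma extends an observation of~\cite[Section~5.1]{SA21} to nested
formulas.

\begin{lemma}\label{lem:shift}
Let $\lambda$ be $\Disc$ or $\Avg$. In every model $\mathcal M_q$, we have
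$m/m\xi\models A$ iff $\xi\models A$. If $A$ is an atom, $\cstit{G}{B}$ or
$\opt_G(B)$, there is a set $\Lab(A)\subseteq\Delta$ such that $\xi\models A$
iff the first transition of $\xi$ is in $\Lab(A)$.
\end{lemma}
\begin{proof}
Let $m$ end in $q'$. The map $\xi\mapsto m\xi$ is a bijection from the
histories of $\mathcal M_{q'}$ to $H_m$ that preserves labels and actions. It
also preserves the order of values, because $\Avg(m\xi)=\Avg(\xi)$ and
$\Disc(m\xi)=c_m+\gamma^{|m|}\Disc(\xi)$ with $c_m$ independent of $\xi$. The
first claim follows by induction on $A$, simultaneously for all $q$ and $m$.
For the second, the semantic clauses in question use only the first state of
$\xi$ and the action containing $\xi$. The first transition determines both.
\end{proof}

For $\min$ and $\max$ the past matters, since one very low weight can make all
continuations equally bad. We record the relevant part of the past in the
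state.

\begin{lemma}\label{lem:min}
Let $\lambda$ be $\min$ or $\max$. From the signs of the differences
$w(e)-w(f)$ one can build an automaton $\hat T$ with accumulation function
$\Avg$ and at most $|\Delta|(|\Delta|+1)$ transitions, such that $T\models A$
iff $\hat T\models A$ for all $A$. Each transition of $\hat T$ carries the
weight of a specified transition of $T$.
\end{lemma}
\begin{proof}
We treat $\min$, the other case being symmetric. The states are pairs $(q,r)$
with $r\in\Delta\cup\{\bot\}$, labeled like $q$. The initial state is
$(q_I,\bot)$. A transition $e=(q,J,q')$ yields $((q,r),J,(q',r'))$, where
$r'=e$ if $r=\bot$ or $w(e)<w(r)$, and $r'=r$ otherwise. Its weight is $w(r')$.
Paths from the two initial states correspond bijectively, with the same labels
and joint actions. The new weights along an execution are the running minima of
the old ones. They are eventually constant, so their long-run average is the
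old minimum. Hence the two initial states generate isomorphic models.
\end{proof}

\subsection{Model Checking Nested and Conditional Obligations}

Throughout, $n$ is the bit length of the whole input, with rationals written as
quotients of binary integers. Space means work space, which excludes the
read-only input and the write-only output.

\begin{theorem}\label{thm:mc}
Let $T$ be a stit automaton whose weights, and discount factor if it has one,
are rational. Let $A$ be a \DAU\ formula. Whether $T\models A$ can be decided
in time $2^{O(|A|)}n^{O(1)}$. It can also be decided in space
$O(|A|(|A|+\log n)^3)$. For each of the four accumulation functions the problem
is PSPACE-complete.
\end{theorem}

The proof occupies the rest of Section~\ref{sec:mc}. As in CTL$^*$ model
checking~\cite{EL}, we compute the sets $\Lab(\cdot)$ from the inside out.
Assume for now that $\lambda$ is $\Disc$ or $\Avg$. Suppose $\Lab$ is known for
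all $\mathit{cstit}$ and $\opt$ subformulas of $B$. Then $B$ can be read as an
LTL formula whose atoms are sets of transitions. Let $\mathit{cl}(B)$ be its
set of subformulas under this reading.

\paragraph{The condition graph.}
We use a form of the usual tableau~\cite{VW}. For $e\in\Delta$ and
$a'\subseteq\mathit{cl}(B)$, define
$a=\mathit{pre}(e,a')\subseteq\mathit{cl}(B)$ by recursion on formulas. An atom
is in $a$ iff it contains $e$. Boolean connectives are evaluated in $a$.
Finally,
\[
\X C\in a\iff C\in a',\qquad
C\U D\in a\iff D\in a\ \text{ or }\ (C\in a\text{ and }C\U D\in a').
\]
Take the vertices $(q,a)$ with $q\in Q$ and $a\subseteq\mathit{cl}(B)$,
together with an \emph{entry vertex} $u_e$ for each $e\in\Delta$. For each
$e=(q,J,q')$ and each $a'$, add an edge from $(q,\mathit{pre}(e,a'))$ to
$(q',a')$. If $B\in\mathit{pre}(e,a')$, also add an edge from $u_e$ to
$(q',a')$. Both edges \emph{project} to $e$ and have weight $w(e)$.

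A vertex $(q,a)$ \emph{discharges} $C\U D$ if $C\U D\notin a$ or $D\in a$. An
infinite path is \emph{fair} if it discharges every Until formula of
$\mathit{cl}(B)$ infinitely often. A strongly connected component is
\emph{fair} if it contains an edge and each such formula is discharged
somewhere in it. A fair path starts at a vertex iff that vertex reaches a fair
component. Delete all other vertices and call the result $P_B$. This destroys
no fair path. Call $e$ \emph{$B$-feasible} if $u_e$ remains.

\begin{lemma}\label{lem:tableau}
The projections of the fair paths from $u_e$ are exactly the executions that
begin with $e$ and satisfy $B$.
\end{lemma}
\begin{proof}
Let $\xi=e_0e_1\cdots$ be an execution and let $t_i$ be the set of formulas of
$\mathit{cl}(B)$ true on $e_ie_{i+1}\cdots$. Then
$t_i=\mathit{pre}(e_i,t_{i+1})$, and the path through these sets is fair.

Conversely, suppose the sets $a_i=\mathit{pre}(e_i,a_{i+1})$ form a fair path.
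We show $a_i=t_i$ for all $i$ by induction on formulas. Only $C\U D$ needs an
argument. If it is in $t_i$, backward induction from a position where $D$
witnesses it puts it in $a_i$. Suppose it is in $a_i\setminus t_i$. Then $D$ is
false at $i$, so $C$ is true at $i$ and $C\U D\in a_{i+1}\setminus t_{i+1}$.
Repeating this shows that the formula is never discharged from position $i$ on,
contrary to fairness.

So $\xi$ has exactly one fair lift that avoids the entry vertices. Its first
edge has a copy leaving $u_{e_0}$ iff $B\in t_0$.
\end{proof}

For a $B$-feasible $e$, let $\hi(e)$ and $\lo(e)$ be the supremum and infimum
of $\lambda$ over the fair paths from $u_e$. They need not be attained. For
dominance this makes no difference.

\begin{lemma}\label{lem:dom}
Let $K,K'$ be actions of $G$ at the root of $\mathcal M_q$, and let
$X=|B|_{\mathit{root}}$. Then $K$ meets $X$ iff it contains a $B$-feasible
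transition. Moreover, $K\preceq_X K'$ iff $\hi(e)\le\lo(e')$ for all
$B$-feasible $e\in K$ and $e'\in K'$ with $e\sim_{\bar G}e'$.
\end{lemma}
\begin{proof}
The first claim is immediate from Lemma~\ref{lem:tableau}. For the second, sort
the histories in~\eqref{eq:dom} by their first transitions. Two histories share
an $S\in\Choice_{\bar G}$ iff these transitions are $\sim_{\bar G}$-equivalent.
So~\eqref{eq:dom} says that for each pair $e,e'$ as in the statement, every
value of a $B$-execution beginning with $e$ is at most every value of a
$B$-execution beginning with $e'$. This is equivalent to $\hi(e)\le\lo(e')$.
\end{proof}

Since $T\models A$ iff $T\models\forall A$, we assume that $A$ begins with
$\forall$.

\begin{algo}[Model checking \DAU]\label{alg}\mbox{}
\begin{enumerate}
\item If $\lambda$ is $\min$ or $\max$, compare all pairs of weights and
replace $T$ by $\hat T$.
\item Process the $\mathit{cstit}$ and $\opt$ subformulas $C$ of $A$, inner
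ones first.
\begin{enumerate}
\item If $C=\cstit{G}{B}$, build $P_{\neg B}$. Put $e$ in $\Lab(C)$ iff no
$f\sim_G e$ is $\neg B$-feasible.
\item If $C=\opt_G(B)$, build $P_B$ and compare $\hi(e)$ with $\lo(e')$ for all
$B$-feasible $e,e'$. Use Lemma~\ref{lem:dom} to find the conditionally optimal
actions at each state, and let $\Lab(C)$ be their union.
\end{enumerate}
\item Accept iff the transitions leaving the initial state are in $\Lab(A)$.
\end{enumerate}
\end{algo}

By Lemmas~\ref{lem:shift}--\ref{lem:dom} the algorithm is correct for arbitrary
real weights.\footnote{Under Horty's definition, an action with values
$\{0,1\}$ is strictly dominated by one with values $\{1,2\}$. The strict
interval test in~\cite[Algorithm~1]{SA21} leaves both undominated. We follow
the definition. Step 2(b) learns the sign of every $\hi(e)-\lo(e')$, so the
upper bounds hold under either convention.} It remains to carry out the
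comparisons in step 2(b).

\subsection{Computing Extremal History Utilities}\label{sec:extremal}

Let $N$ be the least power of two with $N\ge 2^{|A|+2}n^2$. It bounds the
numbers of vertices and edges of every condition graph, also after step~1, and
$\log N=O(|A|+\log n)$. Paths may repeat vertices. A \emph{lasso} from $u$ is
an infinite path $\pi\kappa^\omega$, where $\pi$ leads from $u$ to some vertex
$v$, $\kappa$ leads from $v$ to $v$, $|\pi|\le N$ and $1\le|\kappa|\le N$. For
$\Disc$, every lasso in $P_B$ is called \emph{admissible}. For $\Avg$, a lasso
is admissible if $v$ lies in a fair component. An admissible lasso need not be
fair.

\begin{lemma}\label{lem:lasso}
For each $B$-feasible $e$, the numbers $\hi(e)$ and $\lo(e)$ are the largest
and the smallest value of an admissible lasso from $u_e$.
\end{lemma}
\begin{proof}
\underline{Case 1: $\Disc$.} Every finite path in $P_B$ extends to a fair path.
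Two infinite paths that share their first $k$ edges differ in value by
$O(\gamma^k)$. Hence $\hi(e)=V(u_e)$, where $V(v)$ is the supremum over all
infinite paths from $v$ in $P_B$. Now $V(v)$ is the maximum of
$w(f)+\gamma V(v')$ over the edges $f$ from $v$, with $v'$ the target of $f$.
Choose one maximizing edge at each vertex. Following these edges from $u_e$
gives a lasso. Unrolling the equation $k$ times and letting $k\to\infty$ shows
that its value is $V(u_e)$. The argument for $\lo(e)$ is symmetric.

\underline{Case 2: $\Avg$.} The value of $\pi\kappa^\omega$ is the mean weight
of $\kappa$. Let $\mu^-$ and $\mu^+$ be the smallest and largest values of
admissible lassos from $u_e$. A fair path from $u_e$ eventually stays in one
component, and that component is fair. Any finite path inside it decomposes
into simple cycles and fewer than $N$ further edges. Each of these cycles has
mean in $[\mu^-,\mu^+]$. So the sum of the first $k$ weights of the fair path
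lies between $k\mu^--O(1)$ and $k\mu^++O(1)$, and its value lies in
$[\mu^-,\mu^+]$.

Conversely, let $\pi\kappa^\omega$ be admissible. Let $\kappa'$ be a path from
$v$ to $v$ that visits the whole component of $v$. Each path
$\pi(\kappa^j\kappa')^\omega$ is fair, and as $j\to\infty$ its value tends to
the mean of $\kappa$.
\end{proof}

Put $\gamma=1$ when there is no discounting. A \emph{test} is a formal
expression
\begin{equation}\label{eq:test}
\sum_{i=0}^{3N}\ \sum_{e\in\Delta}c_{i,e}\,\gamma^i\,w(e)
\end{equation}
with integer coefficients of absolute value $N^{O(1)}$. Here $\Delta$ is the
transition set of the input automaton. The next proposition is the basis of all
our upper bounds.

\begin{proposition}\label{prop:rounds}
Algorithm~\ref{alg} can be organized into $R=O(|A|\log N)$ rounds so that it
never reads $w$ or $\gamma$. Its configuration is a string of length
$N^{O(1)}$. In each round it lists $N^{O(1)}$ tests, receives their signs, and
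updates the configuration. Listing and updating can be done in time $N^{O(1)}$,
and they can also be done in space $O(\log^2N)$. These bounds hold whatever
signs are received. If the signs are the true ones for some real weights and
discount factor, the verdict is correct for those data.
\end{proposition}
\begin{proof}
Step~1 is one round with tests $w(e)-w(f)$. Step 2(a) needs no signs and counts
as one round. Consider step 2(b).

The \emph{score} of a finite path $\pi=f_0\cdots f_{k-1}$ is
$s(\pi)=\sum_{i<k}\gamma^iw(f_i)$. For all vertices $u,v$ of $P_B$ and
$0\le k\le N$, we find a $k$-edge path $\Best_k(u,v)$ from $u$ to $v$ of
largest score, or record that there is no such path. It is stored as a list of
edges. The case $k=0$ is trivial, and $k=1$ takes one round of comparisons
between parallel edges.

Suppose the entries are known for $k\le j$, where $j<N$ is a power of two. For
$j<k\le2j$, consider the candidates
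\[
\Best_j(u,z)\,\Best_{k-j}(z,v),\qquad z\text{ a vertex for which both parts exist}.
\]
We have $s(\pi\pi')=s(\pi)+\gamma^{|\pi|}s(\pi')$ and $\gamma>0$. So if any
$k$-edge path from $u$ to $v$ exists, some candidate has the largest score. In
one round, for all $u,v$ and $j<k\le 2j$ at once, we test the score differences
of all pairs of candidates. We keep the first candidate that is at least as
good as all the others. If inconsistent signs leave no such candidate, we keep
the first one. The table is complete after $1+\log N$ rounds. A table $\Worst$
of paths of smallest score is built alongside it.

The value of a lasso $\pi\kappa^\omega$ is $F/D$ with $D>0$, where
\[
(F,D)=
\begin{cases}
\bigl((1-\gamma^{|\kappa|})\,s(\pi)+\gamma^{|\pi|}s(\kappa),\ \ 1-\gamma^{|\kappa|}\bigr)
 &\text{for }\Disc,\\[2pt]
\bigl(s(\kappa),\ |\kappa|\bigr)&\text{for }\Avg .
\end{cases}
\]
Two lassos are compared by the sign of $FD'-F'D$, which has the
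form~\eqref{eq:test}. For fixed $v$, $|\pi|$ and $|\kappa|$, the value is
nondecreasing in $s(\pi)$ and in $s(\kappa)$, and admissibility depends only on
$v$. By Lemma~\ref{lem:lasso}, $\hi(e)$ is therefore the largest value among
the $O(N^3)$ admissible lassos
\[
\Best_j(u_e,v)\,\Best_k(v,v)^\omega .
\]
Likewise $\lo(e)$ is the smallest value among those formed from $\Worst$. One
round of pairwise comparisons selects both lassos for every $e$, by the same
selection rule. One more round compares every $\hi(e)$ with every $\lo(e')$.

So step 2(b) takes $O(\log N)$ rounds, after which the tables are discarded. A
configuration holds $A$, the automaton without its numerical data, the sets
$\Lab$ found so far, one condition graph and its tables. Its length is
$N^{O(1)}$. Feasibility and fair components are determined by reachability
queries. These take polynomial time by graph search, or space $O(\log^2N)$ by
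Savitch's method~\cite{Savitch}. Everything else is a scan with a bounded
number of counters and of subsets of $\mathit{cl}(B)$, each of $O(\log N)$
bits.
\end{proof}

To bound space we use the standard \emph{recomputation} argument. Suppose that
$k$ maps, each computable in space $s$, are applied in succession, and that all
intermediate strings have length at most $\ell$. Then the composition is
computable in space $O(k(s+\log\ell))$. No intermediate string is stored:
whenever a map needs a bit of its input, the preceding map is rerun until it
outputs that bit.

\begin{proof}[Proof of Theorem~\ref{thm:mc}]
Let $\gamma=a/b$ with $b>0$. Multiply each test by $b^{3N}$ and by the product
of the positive denominators of the weights. The result has the same sign and
is a sum of $N^{O(1)}$ products of $N^{O(1)}$ integers, each of $N^{O(1)}$
bits. Its sign can be found in time $N^{O(1)}$. With
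Proposition~\ref{prop:rounds} this gives total time
$N^{O(1)}=2^{O(|A|)}n^{O(1)}$.

Two integers can be added or multiplied in logarithmic space. Arranging the
sums and products as balanced trees of depth $O(\log N)$ and using
recomputation, we get each sign in space $O(\log^2N)$. One whole round is
therefore a map between configurations that is computable in space
$O(\log^2N)$. Recomputation over the $R$ rounds gives space $O(|A|\log^3N)$.

For hardness, take one agent with one action and all weights zero. The problem
then includes LTL model checking, which is PSPACE-hard~\cite{SC}.
\end{proof}

\section{Synthesizing Obligations}\label{sec:synth}

\subsection{Model Checking with Unknown Weights}

\begin{definition}[Parametric stit automaton]
In a \emph{parametric} stit automaton $T$, each weight is an affine function,
with rational coefficients, of a vector $\theta\in\R^d$, where $1\le d\le n$.
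If $\lambda=\Disc$, the discount factor is either a rational constant or the
parameter $\theta_1$. In the latter case let
$\Omega=\{\theta:0<\theta_1<1\}$. In all other cases let $\Omega=\R^d$ and call
$T$ \emph{linear}. Each $\theta\in\Omega$ gives a stit automaton $T_\theta$,
and
\[
\Sat(T,A)=\{\theta\in\Omega : T_\theta\models A\}.
\]
\end{definition}

Every transition may have a parameter of its own. At the other extreme, a few
parameters may set the prices of delay, discomfort and risk throughout a large
system.

\begin{theorem}\label{thm:param}
Given a parametric stit automaton $T$ and a \DAU\ formula $A$, a
quantifier-free definition of $\Sat(T,A)$ can be output in space
$(d+|A|+\log n)^{O(1)}$. It has length
\[
2^{O(d\,|A|\,(|A|+\log n)^2)} .
\]
It is a disjunction of conjunctions, each of $N^{O(1)}$ sign conditions on
densely written integer polynomials with coefficients of $N^{O(1)}$ bits. The
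polynomials have degree at most $3N+1$, and at most $1$ if $T$ is linear.
\end{theorem}

We need the following result. A \emph{sign vector} of polynomials
$f_1,\dots,f_s$ is a tuple $(\operatorname{sign}f_i(\theta))_{i\le s}$ that
occurs at some $\theta\in\R^d$.

\begin{fact}[{\cite[Proposition~4.1]{Renegar}}, in the form of
{\cite[Theorem~1]{KP}}]\label{fact:signs}
Let $s,D,L\ge2$. A list of $s$ integer polynomials in $d$ variables, of degree
at most $D$ and with coefficients of at most $L$ bits, has $(sD)^{O(d)}$ sign
vectors. From the dense representation of the list they can be enumerated in
space $(\log L)(d\log(sD))^{O(1)}$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
Substitute the parametric weights and the discount factor into a
test~\eqref{eq:test}, and clear denominators with a positive integer as in the
proof of Theorem~\ref{thm:mc}. This yields a polynomial in $\theta$ with the
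stated degree and coefficient length. Its dense form has length $N^{O(d)}$ and
can be written in space $(d+\log N)^{O(1)}$. By Fact~\ref{fact:signs}, the
tests of any one round have at most $M=N^{O(d)}$ sign vectors, and these can be
enumerated in space $(d+\log N)^{O(1)}$.

For $\rho\in\{1,\dots,M\}^R$, run the algorithm of
Proposition~\ref{prop:rounds}, and answer round $i$ with the $\rho_i$-th sign
vector of the tests listed in that round. Discard $\rho$ if that round has
fewer than $\rho_i$ sign vectors. Otherwise let $C_\rho$ be the set of
$\theta\in\Omega$ at which every test of the run has the sign supplied for it.
This set may be empty.

If $\theta\in C_\rho$, the run received the true signs for $T_\theta$, so it
accepts iff $T_\theta\models A$. Every $\theta\in\Omega$ lies in some $C_\rho$:
choose $\rho_1,\rho_2,\dots$ successively as the positions of the true sign
vectors at $\theta$. Hence
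\begin{equation}\label{eq:cells}
\Sat(T,A)=\bigcup_{\rho\text{ accepting}}C_\rho .
\end{equation}

We go through all $\rho$, storing one at a time in $O(Rd\log N)$ bits. Given
$\rho$, each round is a map between configurations that is computable in space
$(d+\log N)^{O(1)}$. By recomputation, the verdict and all the sign conditions
of $C_\rho$ are obtained in space $R\,(d+\log N)^{O(1)}$. We print these
conditions, and those of $\Omega$, if the run accepts. The output has length at
most $M^RN^{O(d)}=2^{O(d|A|\log^2N)}$.
\end{proof}

\subsection{Weight Synthesis and Robust Verification}

A \emph{design constraint} $\Theta$ is a Boolean combination of inequalities
between integer polynomials in $\theta$, written as sums of monomials with
unary exponents. It can fix some weights or bound the change from an existing
design. Its length counts towards $n$. \emph{Synthesis} asks whether some
$\theta\in\Omega$ satisfying $\Theta$ has $T_\theta\models A$. \emph{Robust
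verification} asks whether all such $\theta$ do.

\begin{theorem}\label{thm:synth}
For each of the four accumulation functions, the following hold for parametric
stit automata and \DAU\ formulas.
\begin{enumerate}
\item Synthesis and robust verification are PSPACE-complete. More generally,
for each fixed $k\ge1$, it is PSPACE-complete to decide sentences that apply
$k$ blocks of real quantifiers to a Boolean combination of design constraints
and the statement $\theta\in\Sat(T,A)$.
\item Suppose that $T$ and the inequalities of $\Theta$ are linear, and that
synthesis has a solution. Then it has a rational solution of
$2^{O(|A|)}n^{O(1)}$ bits, and such a solution can be output in polynomial
space.
\end{enumerate}
\end{theorem}

With two blocks, for example, one can ask for a design that has the required
obligation under every small perturbation of its weights. The proof uses
Renegar's parallel decision procedure, with parallel time converted to space in
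the usual way~\cite{Borodin}.

\begin{fact}[{\cite[Theorem~1.1]{Renegar}}]\label{fact:blocks}
Fix $k$. A prenex sentence over the real field with $k$ quantifier blocks, $d$
variables and length $\ell$, whose integer polynomials are written densely, can
be decided in space $(d+\log\ell)^{O(1)}$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:synth}]
(1) Replace $\theta\in\Sat(T,A)$ by the formula of Theorem~\ref{thm:param} and
write all polynomials densely. This takes polynomial space and yields a
sentence of length $2^{n^{O(1)}}$ with at most $n$ variables. By
Fact~\ref{fact:blocks} and recomputation, it is decided in polynomial space.
Hardness follows from Theorem~\ref{thm:mc}, using weights that do not depend on
$\theta$.

(2) Let $\theta^*$ be a solution. By~\eqref{eq:cells} it lies in $C_\rho$ for
an accepting $\rho$. Add to the conditions of $C_\rho$ the signs that the
affine forms of $\Theta$ take at $\theta^*$. We obtain a feasible system of
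$N^{O(1)}$ affine equations $f_i=0$ and strict inequalities $g_j>0$, and each
of its solutions solves the synthesis problem. Consider the linear program
\[
\text{maximize }\varepsilon\quad\text{subject to}\quad
f_i(\theta)=0,\quad g_j(\theta)\ge\varepsilon,\quad\varepsilon\le1 .
\]
Its optimum is positive and is attained on a whole minimal face of the feasible
polyhedron. A minimal face is an affine subspace defined by turning some
linearly independent constraints into equations~\cite[Chapter~8]{Schrijver}.
Setting suitable coordinates to zero extends these equations to a nonsingular
system of order $d+1$. Its solution is optimal, so its $\theta$-part solves the
synthesis problem. By Cramer's rule it has $N^{O(1)}$ bits.

To find it, enumerate the accepting $\rho$, the sign assignments to the forms
of $\Theta$, and the choices of $d+1$ equations. Each such triple is named by
polynomially many bits. Integer determinants are computable in space
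polylogarithmic in the input length~\cite{Berkowitz,Borodin}. By recomputation,
polynomial space therefore suffices to test the system for nonsingularity,
solve it, and check whether the solution lies in $C_\rho$ and satisfies
$\Theta$. Output the first solution that passes.
\end{proof}

The space bounds of Theorems~\ref{thm:mc} and~\ref{thm:param} depend on the
size of the automaton only through $\log n$. This lets us give the agents
separately.

\begin{corollary}
Suppose $T$ is given as the synchronous product of one automaton per agent,
with weights added, labels united and a common accumulation function. Then
model checking and the problems of Theorem~\ref{thm:synth}(1) remain
PSPACE-complete.
\end{corollary}
\begin{proof}
The explicit product has exponential length and can be written in polynomial
space. For this product, $d+|A|+\log n$ is polynomial in the length of the
original input. Apply recomputation to Theorem~\ref{thm:mc}, or to
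Theorem~\ref{thm:param} followed by Fact~\ref{fact:blocks}. Hardness already
holds with one agent.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

In this subsection there is one agent $\alpha$, and a state offers only one
action unless we say otherwise. We first show that the solution length in
Theorem~\ref{thm:synth}(2) must be exponential in $|A|$.

\begin{proposition}\label{prop:bits}
There are a fixed linear automaton $T$, with one parameter and with discount
factor $1/2$, and formulas $A_k$ with $|A_k|=O(k)$, such that $\Sat(T,A_k)$
consists of one rational number whose reduced denominator is
$2^{(k+1)2^k-1}$.
\end{proposition}
\begin{proof}
The states are $q_I,z,\#,\mathsf0,\mathsf1,\$$, each labeled with its own name.
At $q_I$, action $K_1$ leads to $z$ with weight $\theta$, and action $K_2$
leads to $\#$. There is a transition from each of $\#,\mathsf0,\mathsf1$ to
each of $\#,\mathsf0,\mathsf1,\$$. The states $z$ and $\$$ have only a loop.
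Transitions into $\mathsf1$ have weight $1$, and all remaining weights are $0$.

We use the familiar LTL counter. Let $c_i=\bigwedge_{1\le j<i}\X^j\mathsf1$.
Let $C_k$ be the conjunction of
$\#\wedge\bigwedge_{i=1}^k\X^i\mathsf0$, of
$\Box(\#\wedge c_{k+1}\to\X^{k+1}\$)$, and of
\[
\Box\Bigl(\#\wedge\neg c_{k+1}\to\X^{k+1}\#\wedge\bigwedge_{i=1}^k
\bigl[\X^{k+1+i}(\mathsf0\vee\mathsf1)\wedge
\bigl(\X^{k+1+i}\mathsf1\leftrightarrow(\X^i\mathsf1\leftrightarrow\neg c_i)\bigr)\bigr]\Bigr).
\]
It has $O(k)$ distinct subformulas. The only execution that satisfies it spells
$W=\#b_0\#b_1\cdots\#b_{2^k-1}\$^\omega$, where $b_j$ is $j$ written with $k$
bits, least significant first.

Under the condition $B_k=\X(z\vee C_k)$, action $K_1$ has one history, of value
$\theta$. Action $K_2$ also has one, of value
$v_k=\sum_{j:W_j=\mathsf1}2^{-j}$, where positions are counted from $0$. Let
\[
A_k=\neg\OughtC{\alpha}{\X z}{B_k}\wedge\neg\OughtC{\alpha}{\X\neg z}{B_k}.
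\]
This says that both actions are conditionally optimal, which holds iff
$\theta=v_k$. The last $\mathsf1$ of $W$ is at position $(k+1)2^k-1$, which
gives the denominator.
\end{proof}

For a fixed formula, model checking takes polynomial time. Synthesis is harder
unless $\mathrm{P}=\mathrm{NP}$.

\begin{proposition}\label{prop:np}
For each fixed formula, synthesis with linear $T$ and linear $\Theta$ is in NP.
There is one formula for which it is NP-hard under each of the four
accumulation functions, even with $\Theta=\top$.
\end{proposition}
\begin{proof}
For membership, guess the solution given by Theorem~\ref{thm:synth}(2), check
$\Theta$, and apply Theorem~\ref{thm:mc}.

For hardness, take a CNF formula with variables $x_i$ and nonempty clauses. The
state $q_I$ leads to one state per clause. A clause leads to one state for each
of its literals. Both literals of $x_i$ lead to a state $v_i$. At $v_i$ there
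are two actions, leading to states $t_i$ and $f_i$ that have only loops. Label
the positive literals with $r$ and the states $t_i$ with $p$. Give every
transition its own parameter, use $\gamma=1/2$ for $\Disc$, and let
\[
A=\forall\X\,\exists\X\,\bigl((r\wedge\X\Ought{\alpha}{\X p})\vee
(\neg r\wedge\X\Ought{\alpha}{\X\neg p})\bigr).
\]
Let $\xi_i^t$ and $\xi_i^f$ be the two executions from $v_i$. At a moment $m$
ending in $v_i$, the formula $\Ought{\alpha}{\X p}$ holds iff
$\lambda(m\xi_i^t)>\lambda(m\xi_i^f)$. For all four functions, $\lambda(m\xi)$
is a nondecreasing function of $\lambda(\xi)$, so this implies
$\lambda(\xi_i^t)>\lambda(\xi_i^f)$. The other obligation implies the reverse
strict inequality. Hence, if $T_\theta\models A$, setting $x_i$ true iff
$\lambda(\xi_i^t)>\lambda(\xi_i^f)$ satisfies every clause.

Conversely, take a satisfying assignment. If $x_i$ is true, give weight $1$ to
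the transitions of $\xi_i^t$ and weight $0$ to those of $\xi_i^f$. If $x_i$ is
false, do the opposite. Give all other transitions weight $1/2$. Under each of
the four functions, the action that matches the assignment is then strictly
better at every moment ending in $v_i$. So $A$ holds.
\end{proof}

For a fixed formula and fixed $d$, Theorem~\ref{thm:param} gives a description
of length $n^{O(\log n)}$. We derive a matching bound from a known result on
parametric shortest paths.

\begin{fact}[\cite{Carstensen,MS}; see {\cite[Theorem~1]{GR}}]\label{fact:psp}
There are acyclic digraphs with $\nu$ vertices, including vertices $s$ and $t$,
whose edge lengths are affine in a real variable $x$ with rational coefficients
of $O(\log^3\nu)$ bits, such that the length $F(x)$ of a shortest path from $s$
to $t$ has $\nu^{\Omega(\log\nu)}$ linear pieces.
\end{fact}

\begin{proposition}\label{prop:size}
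Let $A=\Ought{\alpha}{\X p}$. There are arbitrarily large linear automata $T$,
with two parameters and discount factor $1/2$, such that in every
quantifier-free definition of $\Sat(T,A)$ the degrees of the nonzero
polynomials add up to $n^{\Omega(\log n)}$. In particular, every definition
with densely written polynomials has length $n^{\Omega(\log n)}$.
\end{proposition}
\begin{proof}
Take a graph from Fact~\ref{fact:psp} and delete the vertices that lie on no
path from $s$ to $t$. For each edge $u\to v$ of length $f(x)$ and each
$1\le i<\nu$, create a transition $(u,i)\to(v,i+1)$ of weight
$2^if(\theta_1)$. Keep the states reachable from $(s,1)$, and give each state
$(t,i)$ a loop of weight $0$. At $q_I$, action $K_2$ leads with weight $0$ to
$(s,1)$, the only state labeled $p$. Action $K_1$ leads with weight $\theta_2$
to a new state with a loop of weight $0$. Then $n=\nu^{O(1)}$.

The values in $K_2$ are the lengths of the paths from $s$ to $t$, and the only
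value in $K_1$ is $\theta_2$. The obligation holds iff $K_1\prec K_2$. So it
holds if $\theta_2<F(\theta_1)$ and fails if $\theta_2>F(\theta_1)$. Every
point on the graph of $F$ is thus a boundary point of $\Sat(T,A)$.

At a boundary point some nonzero polynomial of the definition vanishes, since
otherwise all signs would be locally constant. The product of the nonzero
polynomials therefore vanishes on every piece of $F$, and so is divisible by
the equation of the line through that piece. These lines are distinct because
$F$ is concave. Hence the product has degree $\nu^{\Omega(\log\nu)}$.
\end{proof}

\section{Case Study: Yielding at a Merge}\label{sec:case}

A small example shows that unbounded conditions and the choices of other agents
both affect the answer. Car $\alpha$ can \emph{go} or \emph{yield}. At the same
time car $\beta$ chooses to drive \emph{slow} or \emph{fast}. Utility is the
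long-run average. The four joint actions lead to four different states, each
with a loop of the following weight.
\begin{center}
\begin{tabular}{l|cc}
 & \emph{slow} & \emph{fast}\\\hline
\emph{go} & $2$ & $0$ (\textsf{collision})\\
\emph{yield} & $3$ & $-1$ (\textsf{wait})
\end{tabular}
\end{center}
From \textsf{wait} the system may also move to a state \textsf{merged}, whose
loop has weight $\theta$. Only \emph{yield} guarantees
$\Box\neg\mathsf{collision}$. So $\alpha$ is obliged to avoid a collision
exactly when \emph{go} is strictly dominated.

\textbf{No weight gives the unconditional obligation.}
Against \emph{fast}, yielding may mean waiting forever, which has value
$-1<0$. Hence $\Ought{\alpha}{\Box\neg\mathsf{collision}}$ fails for every
$\theta$.

\textbf{A condition without a horizon.}
The condition $B=\Diamond\Box\neg\mathsf{wait}$ removes only the history that
waits forever. No finite-horizon condition does this, because each prefix of
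that history extends to one that merges. Under $B$, Lemma~\ref{lem:dom} gives
$\mathit{go}\preceq\mathit{yield}$ iff $2\le3$ and $0\le\theta$. The reverse
dominance fails because $3>2$. Therefore
\[
\Sat\bigl(T,\ \OughtC{\alpha}{\Box\neg\mathsf{collision}}{B}\bigr)=[0,\infty).
\]

\textbf{The other car's choice.}
At $\theta=1$, the values under $B$ span $[0,2]$ for \emph{go} and $[1,3]$ for
\emph{yield}. These intervals overlap, so a comparison of one interval per
action would miss the obligation.

\section{Related Work}\label{sec:related}

\textbf{Verification of obligations.}
The closest work is that of Shea-Blymyer and Abbas~\cite{SA20,SA21}. Stit
automata, the model-checking problem, and the idea of deciding dominance from
extremal values are theirs. Their later papers~\cite{SA22,SA24} turn to
expected utility in Markov decision processes, and~\cite{SA24} modifies a
policy by gradient steps while the rewards stay fixed. That semantics differs
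from dominance. We know of no earlier algorithm for the whole of DAU on
weighted automata, or for its weight synthesis problem.

\textbf{Stit logics.}
Van Berkel and Lyon study a temporal deontic stit logic~\cite{vBL} and give
proof-search procedures for atemporal ones~\cite{LvB}. These results concern
validity, whereas we compute with the utilities of a given system. Boudou and
Lorini~\cite{BL} interpret CTL$^*$ with agency operators over concurrent game
structures, without utilities.

\textbf{Quantitative verification and reward design.}
The arguments behind Lemmas~\ref{lem:tableau} and~\ref{lem:lasso} are standard.
In particular, alternating a good cycle with rare visits to accepting vertices
is familiar from mean-payoff parity games~\cite{CHJ}. Papadimitriou and
Tsitsiklis~\cite{PT} solved deterministic discounted and average-cost problems
in parallel by doubling path lengths, and Proposition~\ref{prop:rounds} follows
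their approach. Gutierrez et al.~\cite{GNPW} show that designing rewards so
that the equilibria of a mean-payoff game satisfy an LTL formula is
PSPACE-complete. Their reward schemes are integral and limited by a budget, so
they can be guessed and stored. Proposition~\ref{prop:bits} rules this out for
explicitly written weights in our setting.

\textbf{Parametric algorithms.}
Running a parallel comparison algorithm on unknown parameters is Megiddo's
idea~\cite{Megiddo}. Enumerating the possible signs level by level is due to
Cucker and Grigoriev~\cite{CG}, and we use it as in Koiran and
Perifel~\cite{KP}. The counting in Theorem~\ref{thm:param} is related to
Gusfield's $n^{O(\log n)}$ bound for shortest paths with one
parameter~\cite{Gusfield}. That bound has been extended to more parameters by
Gajjar and Radhakrishnan~\cite{GR} and by Chillara, Gajjar and Raja (see the
account in~\cite{PLP}). Our contribution is to reduce nested, conditional,
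multi-agent obligations to few rounds of sign tests, and to derive the
resulting upper and lower bounds.

\section{Conclusions}\label{sec:concl}

On finite automata with minimum, maximum, discounted or long-run average
utilities, model checking all of DAU is PSPACE-complete, as it is for LTL.
Conditions need no horizon, and operators may be nested freely. Deciding
whether the weights and the discount factor can be chosen to produce a given
obligation has the same complexity.

Our time and space bounds come from two different ways of running the same
algorithm, and we have not tried to optimize their exponents. A practical
synthesis tool will need to avoid enumerating sign vectors. We have also not
treated Horty's strategic ought, which compares whole strategies, or
obligations defined by expected utility. In both, the relevant values are no
longer extrema over single paths, so Section~\ref{sec:extremal} does not apply
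as it stands.

\begin{thebibliography}{99}\small

\bibitem{vBL} K. van Berkel and T. Lyon. A neutral temporal deontic STIT logic.
In \emph{LORI}, 2019. arXiv:1907.03265.

\bibitem{Berkowitz} S. J. Berkowitz. On computing the determinant in small
parallel time using a small number of processors. \emph{Inform. Process. Lett.}
18, 1984.

\bibitem{Borodin} A. Borodin. On relating time and space to size and depth.
\emph{SIAM J. Comput.} 6, 1977.

\bibitem{BL} J. Boudou and E. Lorini. Concurrent game structures for temporal
STIT logic. In \emph{AAMAS}, 2018.

\bibitem{Carstensen} P. J. Carstensen. \emph{The Complexity of Some Problems in
Parametric Linear and Combinatorial Programming}. PhD thesis, University of
Michigan, 1983.

\bibitem{CHJ} K. Chatterjee, T. A. Henzinger and M. Jurdzi\'nski. Mean-payoff
parity games. In \emph{LICS}, 2005.

\bibitem{CG} F. Cucker and D. Grigoriev. On the power of real Turing machines
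over binary inputs. \emph{SIAM J. Comput.} 26, 1997.

\bibitem{EL} E. A. Emerson and C.-L. Lei. Modalities for model checking:
branching time logic strikes back. \emph{Sci. Comput. Program.} 8, 1987.

\bibitem{GR} K. Gajjar and J. Radhakrishnan. Parametric shortest paths in
planar graphs. In \emph{FOCS}, 2019. arXiv:1811.05115.

\bibitem{Gusfield} D. Gusfield. \emph{Sensitivity Analysis for Combinatorial
Optimization}. PhD thesis, University of California, Berkeley, 1980.

\bibitem{GNPW} J. Gutierrez, M. Najib, G. Perelli and M. Wooldridge.
Equilibrium design for concurrent games. In \emph{CONCUR}, 2019.
arXiv:2106.10192.

\bibitem{Horty} J. F. Horty. \emph{Agency and Deontic Logic}. Oxford University
Press, 2001.

\bibitem{KP} P. Koiran and S. Perifel. VPSPACE and a transfer theorem over the
reals. \emph{Comput. Complexity} 18, 2009. Numbering as in arXiv:cs/0610009.

\bibitem{LvB} T. S. Lyon and K. van Berkel. Proof theory and decision
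procedures for deontic STIT logics. \emph{J. Artif. Intell. Res.}, 2024.
arXiv:2402.03148.

\bibitem{Megiddo} N. Megiddo. Applying parallel computation algorithms in the
design of serial algorithms. \emph{J. ACM} 30, 1983.

\bibitem{MS} K. Mulmuley and P. Shah. A lower bound for the shortest path
problem. \emph{J. Comput. Syst. Sci.} 63, 2001.

\bibitem{PT} C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov
decision processes. \emph{Math. Oper. Res.} 12, 1987.

\bibitem{PLP} \emph{Polyhedral structures for parametric linear programs}.
Preprint, arXiv:2612.23316, 2026.

\bibitem{Renegar} J. Renegar. On the computational complexity and geometry of
the first-order theory of the reals, Part I. \emph{J. Symbolic Comput.} 13,
1992.

\bibitem{Savitch} W. J. Savitch. Relationships between nondeterministic and
deterministic tape complexities. \emph{J. Comput. Syst. Sci.} 4, 1970.

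\bibitem{Schrijver} A. Schrijver. \emph{Theory of Linear and Integer
Programming}. Wiley, 1986.

\bibitem{SA20} C. Shea-Blymyer and H. Abbas. A deontic logic analysis of
autonomous systems' safety. In \emph{HSCC}, 2020. arXiv:2009.00738.

\bibitem{SA21} C. Shea-Blymyer and H. Abbas. Algorithmic ethics: formalization
and verification of autonomous vehicle obligations. \emph{ACM Trans.
Cyber-Phys. Syst.}, 2021. arXiv:2105.02851.

\bibitem{SA22} C. Shea-Blymyer and H. Abbas. Generating deontic obligations
from utility-maximizing systems. In \emph{AIES}, 2022.

\bibitem{SA24} C. Shea-Blymyer and H. Abbas. Formal ethical obligations in
reinforcement learning agents: verification and policy updates. In \emph{AIES},
2024. arXiv:2408.00147.

\bibitem{SC} A. P. Sistla and E. M. Clarke. The complexity of propositional
linear temporal logics. \emph{J. ACM} 32, 1985.

\bibitem{VW} M. Y. Vardi and P. Wolper. An automata-theoretic approach to
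automatic program verification. In \emph{LICS}, 1986.

\end{thebibliography}
\end{document}
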